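# Volume Limits for Under-approximating the Minkowski Difference with Constrained Zonotopes and Spectrahedral Shadows

Claude

*Autonomous unpublished manuscript*

**Abstract**—Backward reachability under disturbances relies on compact under-approximations of a Minkowski difference, and these are usually compared by volume. This paper determines, up to a factor $n^\delta$, how much volume can be guaranteed in dimension $n$. We measure quality by the $n$th root of the retained volume fraction. Some parallelotope always has quality $\Omega(n^{-1/2})$. If the subtrahend fits in $1-\varepsilon$ times the minuend, a scaled copy of the minuend has quality at least $\varepsilon$. We prove, with no complexity assumption, that these two elementary choices are nearly optimal in the worst case. For fixed $\delta\in(0,1/2]$, large $n$ and $\varepsilon\in(0,1/2]$, we construct a zonotope with $O(n)$ generators and a box that fits in $1-\varepsilon$ times it. Inside their difference, every union of $J$ sets with semidefinite representations of size at most $2^{n^{\delta/3}}$ has quality at most $n^\delta J^{1/n}(\varepsilon+n^{-1/2})$. This covers constrained zonotopes, ellipsotopes and hybrid zonotopes, and the dependence on $J$ is also optimal. A second choice of parameters limits every polynomial-size representation to quality $O(n^{-1/2}\log^2 n)$. It applies to a linear system with a scalar disturbance and a horizon of $O(\log^3 n)$ steps.

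## I. Introduction

*1) Backward Reachability Analysis:* A backward reachable set (BRS) consists of the states from which a target can be reached whatever the disturbance does. For a discrete-time linear system, each step of the BRS recursion removes the disturbance set by a Minkowski difference. Any subset of the BRS still yields a correct controller, so scalable methods settle for a subset with a short description. Volume is the usual measure of what is lost. In the planar example of Yang, Zhang, Jeannin and Ozay [1], the exact BRS has volume 37.1, a constrained zonotope retains 28.3, and a zonotope retains 7.8. We ask how much any such method can be guaranteed to retain in high dimension.

*2) Minkowski Difference:* Differences of zonotopes are studied in [2]–[4]. For a minuend that is a constrained zonotope [5], the two-step approach of [1] finds an under-approximation by one linear program, and [6] replaces that program by least squares. It is also shown in [1] that an exact polynomial-size representation cannot be found in polynomial time unless P $=$ NP. That result does not exclude small and accurate under-approximations. Indeed, [1] proposes to gain accuracy by enriching the representation of the minuend. One could also split the set into pieces, as [1] does for nonlinear systems, or use more expressive classes such as ellipsotopes [7] and hybrid zonotopes [8].

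*3) Lower Bounds for Lifted Representations:* The convex representations above are affine images of feasible sets of linear or semidefinite programs. Their size is governed by matrix factorizations [9], [10]. This connection gave superpolynomial lower bounds for linear [11] and semidefinite [12] formulations of combinatorial problems. Exponential semidefinite bounds, including bounds for approximations, were recently obtained in [13], [14], the latter through bounded independence. On the geometric side, polytopes with polynomially many *vertices* miss most of the volume of a ball [15] and of any zonotope [16]. Vertex counts do not limit constrained zonotopes, which can have exponentially many vertices. Convex bodies that resist small linear lifts also exist by counting [17], but counting does not produce bodies with short descriptions.

*4) Contributions:* Our results are worst-case and asymptotic in $n$.

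*i)* We construct a zonotope and a box whose difference contains no large set with a small semidefinite representation (Theorem 1). The bound concerns size alone. It therefore holds for every algorithm and every enrichment rule, whatever the running time.

*ii)* We show that the bound is tight up to a factor $O(n^\delta)$, simultaneously in the dimension, the margin $\varepsilon$ and the number of pieces, for pieces of size at most $2^{n^{\delta/3}}$ (Proposition 1 and Corollary 1). On our instances with $\varepsilon\ge n^{-1/2}$, the two-step approach with a suitable feasible multiplier comes within this factor of every single set of that size.

*iii)* We give instances with $m+1$ disturbance generators on which a gradual trade-off between size and volume fails. Size $2^{O(m)}$ gives the exact difference, while size $2^{\Omega(\delta m)}$ improves on a parallelotope by a factor of only $O(n^\delta)$ (Corollary 2). The bounds carry over to BRSs with a scalar disturbance (Corollary 3).

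The analytic part of the proof, Sec. V-C, follows the strategy of [12]: a positive semidefinite matrix function is replaced by a low-degree square. We prove the required estimate in full. It may overlap with the arguments of [13], [14], and we claim no priority for exponential semidefinite bounds or for the use of bounded independence. Our contribution is the volume bound for Minkowski differences and its tightness.

## II. Notations & Preliminaries

We write $\log$ for the base-2 logarithm and $(a)_+=\max\{a,0\}$. A *zonotope* is a set $\langle G,c\rangle=\{G\theta+c\mid\|\theta\|_\infty\le1\}$, and the columns of $G$ are its *generators*. A *constrained zonotope* adds linear equations on $\theta$. The *Minkowski difference* is $\mathcal S\ominus\mathcal R=\{x\mid x+\mathcal R\subseteq\mathcal S\}$. The support function of $\mathcal K$ is $h_{\mathcal K}(y)=\sup_{x\in\mathcal K}x^\top y$, and its polar is $\mathcal K^\circ=\{y\mid h_{\mathcal K}(y)\le1\}$. "Symmetric" means $\mathcal K=-\mathcal K$.

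A set has *size at most $S$* if it equals $\{\pi(X)\mid X\in\mathcal A,\ X\succeq0\}$, where $\mathcal A$ is an affine space of symmetric $S\times S$ matrices and $\pi$ is an affine map. Such sets are called *spectrahedral shadows*.

A constrained zonotope with $N$ generators has size at most $2N$: take $X$ diagonal with entries $1\pm\theta_i$. The same bound holds if groups of coordinates of $\theta$ are confined to Euclidean balls, as in ellipsotopes. A hybrid zonotope with $n_b$ binary generators is a union of $2^{n_b}$ constrained zonotopes. If $\mathcal K$ has size at most $S$, then $\frac12(\mathcal K-\mathcal K)$ and its affine sections have size at most $2S$, by using block-diagonal matrices.

**Lemma 1.** [From [18], [19]] Let $\mathcal K\subseteq\mathbb R^n$ be bounded and convex with nonempty interior.

- i) (Brunn–Minkowski, Rogers–Shephard) $2^n\operatorname{vol}\mathcal K\le\operatorname{vol}(\mathcal K-\mathcal K)\le4^n\operatorname{vol}\mathcal K$.
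- ii) (Brunn) If $\mathcal K$ is symmetric, then among its sections by parallel affine subspaces, the one through the origin has the largest volume.
- iii) (Blaschke–Santaló) If $\mathcal K$ is symmetric, then $\operatorname{vol}\mathcal K\cdot\operatorname{vol}\mathcal K^\circ\le(2\pi e/n)^n$.
- iv) (Ball) If $\mathcal K$ is closed and its largest inscribed ellipsoid is the unit ball, then $\operatorname{vol}\mathcal K\le n^{n/2}(n+1)^{(n+1)/2}/n!$.

A matrix-valued function on $\{\pm1\}^\ell$ has a Fourier expansion $F(s)=\sum_\alpha\hat F(\alpha)\chi_\alpha(s)$, where $\alpha\subseteq\{1,\dots,\ell\}$ and $\chi_\alpha(s)=\prod_{j\in\alpha}s_j$. We write $F^{\le d}$ for the sum of the terms with $|\alpha|\le d$. With $s$ uniform, put $\|F\|_p=(\mathbb E\|F(s)\|_{\rm F}^p)^{1/p}$, where $\|\cdot\|_{\rm F}$ is the Frobenius norm.

For $0\le\rho\le1$, the noise operator is
$$T_\rho F=\sum_\alpha\rho^{|\alpha|}\hat F(\alpha)\chi_\alpha .$$
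Equivalently, $T_\rho F(s)=\mathbb E F(y)$, where the $y_j$ are independent signs with means $\rho s_j$. Hence $T_\rho$ preserves the bounds $0\preceq F\preceq I$.

**Lemma 2.** [Bonami; see [20, Ch. 9]] $\|F\|_4^2\le\sum_\alpha3^{|\alpha|}\|\hat F(\alpha)\|_{\rm F}^2$.

The matrix form follows from the scalar form, because $\|F\|_4^2=\|\sum_{i,j}F_{ij}^2\|_2\le\sum_{i,j}\|F_{ij}\|_4^2$.

A random vector $\xi\in\{\pm1\}^\ell$ is *$k$-wise independent* if $\mathbb E\chi_\alpha(\xi)=0$ whenever $1\le|\alpha|\le k$. In that case $\mathbb E\|F(\xi)\|_{\rm F}^2=\|F\|_2^2$ for every $F$ of degree at most $k/2$.

## III. Problem Description

Let $\mathcal{CZ}\subseteq\mathbb R^n$ be a constrained zonotope and $\mathcal Z$ a zonotope.

**Assumption 1.** The difference $\mathcal D=\mathcal{CZ}\ominus\mathcal Z$ has nonempty interior.

The *quality* of an under-approximation $\mathcal K\subseteq\mathcal D$ is
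$$Q(\mathcal K)=\left(\frac{\operatorname{vol}\mathcal K}{\operatorname{vol}\mathcal D}\right)^{1/n}.$$
Thus a copy of $\mathcal D$ scaled by $\lambda$ has quality $\lambda$. We say that the pair has *margin* $\varepsilon\in[0,1)$ if some translate of $\mathcal Z$ lies in $(1-\varepsilon)\,\mathcal{CZ}$. Our goal is to find the best quality that can be guaranteed by a union of $J$ sets of moderate size.

We will compare this with the two-step approach of [1], [4]. For zonotopes $\langle G,0\rangle$ and $\langle G',0\rangle$, it picks a multiplier $\Gamma$ with
$$G\Gamma=G',\qquad\bar\sigma:=|\Gamma|\mathbf 1\le\mathbf 1,\tag{1}$$
and returns $\langle G\operatorname{diag}(\mathbf 1-\bar\sigma),0\rangle$. Here $|\Gamma|$ is taken entrywise. The approach is sound for every feasible $\Gamma$, and [1] chooses one that minimizes $\|\bar\sigma\|_1$. If $\bar\sigma\le(1-\varepsilon)\mathbf 1$, then the pair has margin $\varepsilon$. The output then contains $\varepsilon\langle G,0\rangle\supseteq\varepsilon\mathcal D$, so its quality is at least $\varepsilon$.

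A matching upper bound on quality faces two difficulties.

- C1) The hard structure must occupy almost all coordinates. A badly approximated section of low dimension has little effect on $Q$.
- C2) The bound must hold for every small spectrahedral shadow, including those unrelated to the generators of the minuend.

Sec. IV shows what is always attainable. Sec. V resolves C1) and C2), and Sec. VI draws the consequences.

## IV. Quality That Is Always Attainable

The following is an existence statement, assembled from classical facts.

**Proposition 1.** Suppose that $\mathcal{CZ}$ has $N$ generators and the pair has margin $\varepsilon$. Then $\mathcal D$ contains a parallelotope of quality at least $2/(e\sqrt n)$ and a scaled translate of $\mathcal{CZ}$ of quality at least $\varepsilon$. For every $J\ge1$, it contains a union of at most $J$ constrained zonotopes, each with at most $N$ generators, whose quality is at least
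$$\tfrac18\min\{1,\ J^{1/n}(\varepsilon+n^{-1/2})\}.$$

*Proof.* Apply an affine map so that the largest ellipsoid in $\mathcal D$ is the unit ball. This ball contains a cube of volume $(2/\sqrt n)^n$. By Lemma 1 iv) and $n!\ge\sqrt{2\pi n}\,(n/e)^n$, the volume of $\mathcal D$ is at most $(e\sqrt n/2)^n$ times that of the cube.

Next, let $x_0+\mathcal Z\subseteq(1-\varepsilon)\mathcal{CZ}$. By convexity, $x_0+\varepsilon\,\mathcal{CZ}\subseteq\mathcal D$. Since $\mathcal D$ lies in a translate of $\mathcal{CZ}$, this set has quality at least $\varepsilon$.

Let $\mathcal K$ be the better of the two sets. It has at most $N$ generators, because $N\ge n$ by Assumption 1, and $Q(\mathcal K)\ge(\varepsilon+n^{-1/2})/3$. Choose a maximal family $y_1,\dots,y_M\in\mathcal D$ for which the sets $y_i+\mathcal K$ are disjoint. By maximality, the sets $y_i+(\mathcal K-\mathcal K)$ cover $\mathcal D$. Lemma 1 i) then gives $M\operatorname{vol}\mathcal K\ge4^{-n}\operatorname{vol}\mathcal D$. The sets $\frac12(y_i+\mathcal K)$ are disjoint subsets of $\mathcal D$, and any $\min\{J,M\}$ of them have joint quality at least $\min\{J^{1/n}Q(\mathcal K)/2,\ 1/8\}$. ∎

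## V. Limiting the Quality in $\mathcal Z_1\ominus\mathcal Z_2$

### A. Overview

The argument has two steps.

- I) We construct a zonotope $\mathcal Z_1$ and a box $\mathcal Z_2$ whose difference lies in the polar of a binary code and has large volume. Almost all coordinates of the code are $k$-wise independent.
- II) We show that every small spectrahedral shadow inside such a polar has small width, and hence small volume.

Throughout this section, $r\ge3$ is odd, $k\ge4$ is an integer, $\varepsilon\in(0,1/2]$, and
$$m=r\left\lceil k(3n)^{2/r}\right\rceil,\qquad m+1\le\frac n{\ln n},\qquad\ell=n-m-1.\tag{2}$$
The inequality in (2) is an assumption on the parameters. It implies $\ell\ge n/2$ and $m+3\le n$.

### B. Step I: Constructing $\mathcal Z_1$ and $\mathcal Z_2$

We start with a standard random system of sparse parities.

**Lemma 3.** There are $r$-element sets $E_1,\dots,E_\ell\subseteq\{1,\dots,m\}$ with the following property. For uniform $\sigma\in\{\pm1\}^m$, the vector $\xi(\sigma)$ with entries $\xi_j(\sigma)=\prod_{i\in E_j}\sigma_i$ is $k$-wise independent.

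*Proof.* Split $\{1,\dots,m\}$ into $r$ groups of equal size. Let each $E_j$ take one uniformly random element from each group, independently.

Fix $\alpha$ with $1\le|\alpha|=q\le k$. The product $\chi_\alpha(\xi(\sigma))$ has mean zero unless every element lies in an even number of the sets $E_j$, $j\in\alpha$. In that event, the $q$ choices in each group can be matched into equal pairs. There are at most $q^{q/2}$ matchings, and each occurs with probability $(r/m)^{q/2}$. The event therefore has probability at most $(kr/m)^{rq/2}\le(3n)^{-q}$. Summing over $\alpha$ gives at most $\sum_{q\ge1}n^q(3n)^{-q}<1$. ∎

Fix such sets. Write vectors of $\mathbb R^n$ as $y=(t,z,u)\in\mathbb R\times\mathbb R^m\times\mathbb R^\ell$, and denote the corresponding basis vectors by $e_0$, $e_i$ and $f_j$. Define
$$\mathcal V=\{(\sigma_0,\sigma,\xi(\sigma))\mid\sigma_0=\pm1,\ \sigma\in\{\pm1\}^m\},\qquad\mathcal P=\mathcal V^\circ .$$
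The set $\mathcal V$ is symmetric because $r$ is odd. Its $n$ coordinates are distinct products of the signs $\sigma_0,\dots,\sigma_m$, so they are orthonormal for uniform $v\in\mathcal V$. Consequently,
$$\|x\|_2^2=\mathbb E(x^\top v)^2\le1\qquad\text{for all }x\in\mathcal P.\tag{3}$$

We enforce the parities with the inequalities used in linear programming decoding [21]. For $1\le j\le\ell$ and $\tau\in\{\pm1\}^{E_j}$, let
$$a_{j\tau}=\sum_{i\in E_j}\tau_ie_i-\Big(\prod_{i\in E_j}\tau_i\Big)f_j .$$
Let $w_i=1+|\{j\mid i\in E_j\}|$, and put
$$\Lambda=\sum_iw_i+\ell+\ell\,2^r(r-1),\qquad\beta=\frac1{4\varepsilon\Lambda}.$$
Since $\sum_iw_i=m+r\ell$ and $r+1\le2^r$, we have $\Lambda\le r2^rn$.

Both zonotopes are centered at the origin. The minuend $\mathcal Z_1$ has the generator $e_0$ and the pairs of generators
$$g_i^\pm=\beta w_i(e_i\pm e_0),\qquad p_j^\pm=\tfrac\beta2(f_j\pm e_0),\qquad q_{j\tau}^\pm=\tfrac\beta2\big(a_{j\tau}\pm(r-1)e_0\big).$$
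There are at most $2^{r+2}n$ generators in total. The subtrahend $\mathcal Z_2$ is the box with the $m+1$ generators $\beta\Lambda e_0$ and $\beta w_ie_i$. From now on, $\mathcal D=\mathcal Z_1\ominus\mathcal Z_2$.

**Proposition 2.** Some $\Gamma$ satisfies (1) with $\bar\sigma\le(1-\varepsilon)\mathbf 1$. In particular, the pair has margin $\varepsilon$.

*Proof.* The generators of $\mathcal Z_2$ can be written as
$$\beta w_ie_i=\tfrac12(g_i^++g_i^-),$$
$$\beta\Lambda e_0=\tfrac12e_0+(1-2\varepsilon)\Big[\sum_i\tfrac12(g_i^+-g_i^-)+\sum_j(p_j^+-p_j^-)+\sum_{j,\tau}(q_{j\tau}^+-q_{j\tau}^-)\Big].$$
The second identity holds because the bracket equals $\beta\Lambda e_0$ and $2\varepsilon\beta\Lambda=\frac12$. The absolute coefficients sum to $\frac12$ on $e_0$, to $1-\varepsilon$ on each $g_i^\pm$, and to $1-2\varepsilon$ on each remaining generator. ∎

The next result locates the difference.

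**Proposition 3.** $\mathcal P\cap[-\beta,\beta]^n\subseteq\mathcal D\subseteq\mathcal P$.

*Proof.* A point $x$ lies in $\mathcal D$ if and only if $x^\top y\le h_{\mathcal Z_1}(y)-h_{\mathcal Z_2}(y)$ for all $y$. The support function of a centered zonotope is the sum of $|g^\top y|$ over its generators $g$. Using $|a+a'|+|a-a'|=2\max\{|a|,|a'|\}$ on each pair of generators, we obtain
$$h_{\mathcal Z_1}(y)-h_{\mathcal Z_2}(y)=|t|+\beta\Phi(y),\tag{4}$$
where
$$\Phi(y)=\sum_iw_i\big||z_i|-|t|\big|+\sum_j(|u_j|-|t|)_++\sum_{j,\tau}\big(|a_{j\tau}^\top y|-(r-1)|t|\big)_+ .$$

Let $v=(\sigma_0,\sigma,\xi(\sigma))\in\mathcal V$. If $\tau$ disagrees with $\sigma$ in $h$ places of $E_j$, then $a_{j\tau}^\top v=r-2h-(-1)^h$. As $r$ is odd, this has absolute value at most $r-1$ for every $0\le h\le r$. Thus $\Phi(v)=0$, and (4) gives $\mathcal D\subseteq\mathcal P$.

For the other inclusion, take any $y=(t,z,u)$. Let $\sigma_0$ and $\sigma$ be the signs of $t$ and $z$, with zero counted as positive, and let $v$ be the corresponding point of $\mathcal V$. We claim that
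$$\big\|y-|t|v\big\|_1\le\Phi(y).\tag{5}$$
The first coordinate of $y-|t|v$ is zero, and the $z_i$-coordinate has absolute value $\big||z_i|-|t|\big|$. The $u_j$-coordinate has absolute value $\big|\xi_ju_j-|t|\big|$, where $\xi_j=\xi_j(\sigma)$. If $\xi_ju_j\ge|t|$, this is at most $(|u_j|-|t|)_+$. Otherwise, let $\tau$ be the restriction of $\sigma$ to $E_j$. Then the absolute value equals
$$|t|-\xi_ju_j=\big(a_{j\tau}^\top y-(r-1)|t|\big)+\sum_{i\in E_j}(|t|-|z_i|).$$
Summing over all coordinates proves (5), by the choice of the weights $w_i$.

Now let $x\in\mathcal P$ with $\|x\|_\infty\le\beta$. By (5),
$$x^\top y=|t|\,x^\top v+x^\top(y-|t|v)\le|t|+\beta\Phi(y).$$
By (4), $x\in\mathcal D$. ∎

**Proposition 4.** Let $a=\min\{\beta,\ (2n(m+2))^{-1/2}\}$. Then $\operatorname{vol}\mathcal D\ge\frac12(2a)^n$.

*Proof.* Let $x$ be uniform in $[-a,a]^n$. By Hoeffding's inequality, each $v\in\mathcal V$ satisfies
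$$\Pr[x^\top v>1]\le e^{-1/(2na^2)}\le e^{-(m+2)}.$$
Since $|\mathcal V|=2^{m+1}$, at least half of the cube lies in $\mathcal P$. By Proposition 3, that part lies in $\mathcal D$. ∎

### C. Step II: Bounding the Width of a Small Set

We first convert a representation into a bounded matrix factorization. The factorization is from [10], and a rescaling of this kind appears in [22].

**Lemma 4.** Let $\mathcal K$ have size at most $S-1$. Take finitely many points $x\in\mathcal K$ and finitely many affine functions $\varphi$ with $0\le\varphi\le2$ on $\mathcal K$. Then there are positive semidefinite matrices $U_x$ and $B_\varphi$, of a common order at most $S$, such that
$$\varphi(x)=\operatorname{tr}(U_xB_\varphi),\qquad\operatorname{tr}U_x\le S,\qquad\operatorname{tr}B_\varphi\le2 .$$

*Proof.* In the representation of $\mathcal K$, choose a feasible matrix of maximum rank. Its range contains the range of every feasible matrix. After restricting to this range, we may assume that some feasible matrix is positive definite.

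Semidefinite duality now gives $B\succeq0$ and $\kappa\ge0$ with $\varphi(\pi(X))=\operatorname{tr}(XB)+\kappa$ on $\mathcal A$. Put $B_\varphi=\operatorname{diag}(B,\kappa)$. Put $U_x=\operatorname{diag}(X,1)$, where $X$ is a feasible preimage of $x$.

To rescale, compress all these matrices to the span of the ranges of the $U_x$. Let $\bar U\succ0$ maximize the determinant over the convex hull of the $U_x$. First-order optimality gives $\operatorname{tr}(\bar U^{-1}U_x)\le S$. Also, $\operatorname{tr}(\bar UB_\varphi)\le2$, since it is an average of values of $\varphi$ on $\mathcal K$. Replace $U_x$ by $\bar U^{-1/2}U_x\bar U^{-1/2}$ and $B_\varphi$ by $\bar U^{1/2}B_\varphi\bar U^{1/2}$. ∎

The next lemma says that noise turns a bounded positive semidefinite function into a low-degree square, up to an exponentially small error.

**Lemma 5.** Let $b,d\ge1$ be integers and let $\rho=2^{-b}/(3\sqrt{bd})$. Let $U$ map $\{\pm1\}^\ell$ to symmetric matrices of order at most $S$, with $0\preceq U\preceq I$. Then there is a rectangular matrix polynomial $R$ of degree at most $d$ such that
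$$\|T_\rho U-R^\top R\|_2\le5S\,2^{-bd}.$$

*Proof.* Put $p=bd$, $\gamma=(1+1/p)^{-1/2}$ and $\lambda=3\cdot4^b$.

*i) One square.* Let $0\preceq V\preceq I$ and $F=T_\gamma V$, and let $\eta\ge0$ satisfy $\lambda\eta^2\le1/p$. We show that $T_\eta(F^2)$ is within $3S2^{-p}$, in $\|\cdot\|_2$, of the square of a matrix polynomial of degree at most $d$.

Fix $s$, and let the $y_j$ be independent signs with means $\eta s_j$. Write $y_j=\eta s_j+\sqrt{1-\eta^2}\,\zeta_j$, so that the $\zeta_j$ are independent with mean zero and variance one. Expanding the products gives $F(y)=\sum_\omega M_\omega(s)\prod_{j\in\omega}\zeta_j$, where
$$M_\omega(s)=(1-\eta^2)^{|\omega|/2}\sum_{\alpha:\ \alpha\cap\omega=\emptyset}\eta^{|\alpha|}\hat F(\alpha\cup\omega)\chi_\alpha(s).$$
The products of the $\zeta_j$ are orthonormal, and $F$ is symmetric. Hence $T_\eta(F^2)=\sum_\omega M_\omega^\top M_\omega=M^\top M$, where $M$ stacks the $M_\omega$ vertically. By the binomial theorem,
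$$\sum_\alpha\lambda^{|\alpha|}\|\hat M(\alpha)\|_{\rm F}^2=\sum_\phi\big[\gamma^2(1-\eta^2+\lambda\eta^2)\big]^{|\phi|}\|\hat V(\phi)\|_{\rm F}^2\le\|V\|_2^2\le S .$$
Let $L=M^{\le d}$ and $H=M-L$. Lemma 2 gives $\|L\|_4^2\le S$ and $\|H\|_4^2\le(3/\lambda)^dS=4^{-p}S$. Therefore
$$\|M^\top M-L^\top L\|_2\le2\|L\|_4\|H\|_4+\|H\|_4^2\le3S2^{-p}.$$

*ii) Removing squares repeatedly.* Set $U_0=U$, and for $j=1,\dots,p$ define
$$F_j=T_\gamma U_{j-1},\qquad U_j=4(F_j-F_j^2).$$
The map $x\mapsto4(x-x^2)$ sends $[0,1]$ into itself. By induction, $0\preceq U_j\preceq I$ for all $j$.

Let $\eta_0=\rho\gamma^{-p}$. Then $\eta_0\le\sqrt e\,\rho$, so $\lambda\eta_0^2\le e/(3p)\le1/p$. Iterating the identity $T_\gamma U_{j-1}=F_j^2+\frac14U_j$ gives
$$T_\rho U=\sum_{j=1}^p4^{1-j}\,T_{\eta_0\gamma^{p-j}}(F_j^2)+4^{-p}\,T_{\eta_0}U_p .$$
Part i) applies to each term of the sum. Stack the resulting polynomials, with weights $2^{1-j}$, to form $R$. The total error is at most
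$$\tfrac43\cdot3S2^{-p}+4^{-p}\sqrt S\le5S2^{-p}.\qquad∎$$

We now test the factorization against a truncated noise kernel, as in pseudo-calibration [23].

**Proposition 5.** Let $\xi\in\{\pm1\}^\ell$ be $k$-wise independent, and let $b,d\ge1$ be integers with $4d\le k$. Let $\mathcal K\subseteq\mathbb R^\ell$ be nonempty and have size at most $S-1$, where $10S^2\le2^{bd}$. Suppose that $|x^\top\xi|\le1$ for all $x\in\mathcal K$ and all $\xi$ in the support. Then, for uniform $s\in\{\pm1\}^\ell$,
$$\mathbb E\,h_{\mathcal K}(s)\le6\cdot2^b\sqrt{bd}.$$

*Proof.* Choose any point $x(s)\in\mathcal K$ for each $s$. Lemma 4 gives
$$1-x(s)^\top\xi=\operatorname{tr}\big(U(s)B(\xi)\big),\qquad0\preceq U(s)\preceq SI,\qquad B(\xi)\succeq0,\qquad\|B(\xi)\|_{\rm F}\le2 .$$
Take $\rho$ as in Lemma 5 and put $F=(T_\rho U)^{\le2d}$. We evaluate $\mathbb E\operatorname{tr}(F(\xi)B(\xi))$ in two ways.

First, by the definition of the Fourier coefficients,
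$$\operatorname{tr}\big(F(\xi)B(\xi)\big)=\sum_{|\alpha|\le2d}\rho^{|\alpha|}\chi_\alpha(\xi)\,\mathbb E_s\big[\chi_\alpha(s)\big(1-x(s)^\top\xi\big)\big].$$
Average over $\xi$ and use $2d+1\le k$. The constant term survives only for $\alpha=\emptyset$, and the term containing $\xi_j$ survives only for $\alpha=\{j\}$. Thus
$$\mathbb E\operatorname{tr}\big(F(\xi)B(\xi)\big)=1-\rho\,\mathbb E\,[x(s)^\top s].\tag{6}$$

Second, Lemma 5 applied to $U/S$ gives $R$ of degree at most $d$ with $\|T_\rho U-R^\top R\|_2\le5S^22^{-bd}\le\frac12$. Truncation to degree $2d$ is an orthogonal projection that fixes $R^\top R$. Hence $\|F-R^\top R\|_2\le\frac12$. This difference has degree at most $2d\le k/2$, so its mean square under $\xi$ is the same as under the uniform distribution. Since $\operatorname{tr}(R^\top RB)\ge0$ pointwise, the Cauchy–Schwarz inequality yields
$$\mathbb E\operatorname{tr}\big(F(\xi)B(\xi)\big)\ge-2\cdot\tfrac12=-1.\tag{7}$$
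By (6) and (7), $\mathbb E[x(s)^\top s]\le2/\rho$. Taking the supremum over the choices of $x(s)$ completes the proof. ∎

**Lemma 6.** If $\mathcal K\subseteq\mathbb R^\ell$ is bounded, convex and symmetric, and $\mathbb E\,h_{\mathcal K}(s)\le W$, then $\operatorname{vol}\mathcal K\le2(2\pi eW/\ell)^\ell$.

*Proof.* We may assume that $\mathcal K$ has nonempty interior. Let $y$ be uniform in $[-1,1]^\ell$, and round its coordinates independently to signs $s$ with $\mathbb E[s\mid y]=y$. Then $s$ is uniform, and Jensen's inequality gives $\mathbb E\,h_{\mathcal K}(y)\le W$. By Markov's inequality, at least half of the cube lies in $2W\mathcal K^\circ$. Hence $\operatorname{vol}\mathcal K^\circ\ge\frac12W^{-\ell}$, and Lemma 1 iii) applies. ∎

### D. The Volume Bound

The two steps combine as follows.

**Theorem 1.** There is an absolute constant $C$ with the following property. Let $r\ge3$ be odd, let $k\ge4$ and $\varepsilon\in(0,1/2]$, and suppose that (2) holds. Then there are a zonotope $\mathcal Z_1\subseteq\mathbb R^n$ with at most $2^{r+2}n$ generators and a box $\mathcal Z_2$ with $m+1$ generators such that:

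- i) the pair satisfies Assumption 1, and it has margin $\varepsilon$, certified by a solution of (1) with $\bar\sigma\le(1-\varepsilon)\mathbf 1$;
- ii) for all integers $b,d\ge1$ with $4d\le k$, every $\mathcal K\subseteq\mathcal Z_1\ominus\mathcal Z_2$ that is a union of $J$ sets of size at most $2^{bd/2}/10$ satisfies
$$Q(\mathcal K)\le C\,J^{1/n}\,2^b\sqrt{bd}\,\Big(r2^r\varepsilon+\sqrt{m/n}\Big).$$

*Proof.* Use the pair of Sec. V-B. Bullet i) follows from Propositions 2 and 4.

Volume is subadditive, so it suffices to prove ii) for $J=1$. Let $\mathcal K$ have positive volume and size at most $S_0\le2^{bd/2}/10$. Put
$$\mathcal K'=\tfrac12(\mathcal K-\mathcal K),\qquad\mathcal K_0=\{u\in\mathbb R^\ell\mid(0,0,u)\in\mathcal K'\}.$$
Since $\mathcal D$ is convex and symmetric, $\mathcal K'\subseteq\mathcal D\subseteq\mathcal P$. Hence $|u^\top\xi(\sigma)|\le1$ for all $u\in\mathcal K_0$ and all $\sigma$. The set $\mathcal K_0$ has size at most $2S_0$, and $10(2S_0+1)^2\le90S_0^2\le2^{bd}$. By Lemma 3, Proposition 5 and Lemma 6,
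$$\operatorname{vol}\mathcal K_0\le2(2\pi eW/\ell)^\ell,\qquad W=6\cdot2^b\sqrt{bd}.$$

By (3), the projection of $\mathcal K'$ onto the first $m+1$ coordinates lies in $[-1,1]^{m+1}$. Lemma 1 i) and ii) therefore give
$$\operatorname{vol}\mathcal K\le\operatorname{vol}\mathcal K'\le2^{m+1}\operatorname{vol}\mathcal K_0\le2^{m+2}\Big(\frac{4\pi e^2W}n\Big)^n .$$
The last step uses $\ell\ge n/2$, $W\ge1$ and $n^{m+1}\le e^n$.

Divide by the bound of Proposition 4 and use $m+3\le n$. This gives $Q(\mathcal K)\le4\pi e^2W/(na)$. Finally,
$$\frac1{na}=\max\Big\{\frac{4\varepsilon\Lambda}n,\ \sqrt{\frac{2(m+2)}n}\Big\}\le4\Big(r2^r\varepsilon+\sqrt{m/n}\Big).$$
The theorem follows with $C=96\pi e^2$. ∎

## VI. Consequences for Backward Reachable Set Computation

### A. Enrichment and Splitting

Keeping $r$ constant gives a minuend with linearly many generators.

**Corollary 1.** Fix $\delta\in(0,1/2]$. For all sufficiently large $n$ and every $\varepsilon\in(0,1/2]$, there is a pair satisfying Theorem 1 i) in which $\mathcal Z_1$ has $O_\delta(n)$ generators and $\mathcal Z_2$ has at most $n^\delta$ generators. For this pair, every under-approximation that is a union of $J$ sets of size at most $2^{n^{\delta/3}}$ satisfies
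$$Q(\mathcal K)\le n^\delta J^{1/n}(\varepsilon+n^{-1/2}).$$

*Proof.* Take an odd $r>4/\delta$, and let $d=\lceil n^{\delta/2}\rceil$, $k=4d$ and $b=1$. Then $m=O_\delta(n^{\delta/2+2/r})=o(n^\delta)$. For large $n$, condition (2) holds and $2^{d/2}/10\ge2^{n^{\delta/3}}$. Theorem 1 gives the stated bound with $O_\delta(n^{3\delta/4})$ in place of $n^\delta$. ∎

By Proposition 1 and the trivial bound $Q\le1$, the best worst-case quality is therefore
$$\min\{1,\ J^{1/n}(\varepsilon+n^{-1/2})\}$$
up to a factor $O(n^\delta)$. This holds for pieces of size up to $2^{n^{\delta/3}}$, provided they may be as large as the minuend's own representation.

**Remark 1.** Take the pair of Corollary 1 with $\varepsilon\ge n^{-1/2}$. The two-step approach with the multiplier of Proposition 2 has quality at least $\varepsilon$. No single set of size at most $2^{n^{\delta/3}}$ has quality above $2n^\delta\varepsilon$. The output of the two-step approach has as many generators as the representation it is given, so enrichment up to this size gains at most a factor $2n^\delta$. We do not claim that this multiplier minimizes the cost used in [1].

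**Remark 2.** Take $\varepsilon=n^{-1/2}$. To reach any fixed positive quality, a union of sets of size at most $2^{n^{\delta/3}}$ needs at least $n^{(1/2-\delta-o(1))n}$ pieces. In particular, a hybrid zonotope with polynomially many continuous generators needs at least $(1/2-\delta-o(1))\,n\log n$ binary generators.

### B. Few Disturbance Generators

Letting $r$ grow like $\log n$ makes the subtrahend very small in dimension. The margin used here is $n^{-2}$.

**Corollary 2.** For all sufficiently large $n$, each of the following holds for some pair satisfying Assumption 1, in which $\mathcal Z_1$ is a zonotope with $O(n^2)$ generators and $\mathcal Z_2$ is a box with $m+1$ generators.

- i) We have $m=O(\log^3n)$, and every under-approximation of size $S$, with $2\le S\le n^{(\log n)/3}$, satisfies
$$Q(\mathcal K)=O\Big(\sqrt{\frac{\log S\,\log^3n}{n}}\Big).$$
For polynomial $S$, this is $O(n^{-1/2}\log^2n)$.
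- ii) Let $\delta\in(0,1/2]$ be fixed in advance, and let $1\le d\le n^{\delta/4}$ be an integer. We have $m=\Theta(d\log n)$, and $\mathcal D$ is a constrained zonotope with $2^{O(m)}$ generators. Every under-approximation of size at most $2^{\delta m/128}/10$ satisfies $Q(\mathcal K)\le n^{\delta-1/2}$.

*Proof.* Let $r$ be the least odd integer with $r\ge\log(3n)$, and let $\varepsilon=n^{-2}$. Then $2^r\le12n$ and $rk\le m\le4rk$. For large $n$ we also have $r\le2\log n$ and $r2^r\varepsilon\le\sqrt{m/n}$. Condition (2) holds for both choices of $k$ below.

For i), take $k=4\lceil\log^2n\rceil$. Apply Theorem 1 with $b=1$ and $d=\lceil2\log(10S)\rceil$, which is at most $k/4$ for large $n$.

For ii), take $k=4d$ and $b=\lceil(\delta/2)\log n\rceil$. Then $4d\log n\le m\le32d\log n$, so $bd/2\ge\delta m/128$. Theorem 1 bounds the quality by $O(n^{\delta/2}\,d\log n/\sqrt n)$, which is at most $n^{\delta-1/2}$ for large $n$.

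Finally, $\mathcal D$ is the intersection of the sets $\mathcal Z_1-w$ over the $2^{m+1}$ vertices $w$ of $\mathcal Z_2$. Generator counts add under intersection [5]. Thus $2^{m+1}O(n^2)=2^{O(m)}$ generators suffice. ∎

### C. Scalar Disturbances

The generators of the box can be introduced one time step at a time.

**Corollary 3.** For each pair in Theorem 1, there is a system
$$x_{t+1}=Ax_t+w_t,\qquad w_t\in\mathcal W,$$
with $A$ invertible and $\mathcal W$ a line segment, whose $(m+1)$-step BRS for the target $\mathcal Z_1$ equals $\mathcal Z_1\ominus\mathcal Z_2$. The system has no control input and no state constraint. In particular, for a horizon of $O(\log^3n)$ and a target with $O(n^2)$ generators, every polynomial-size under-approximation of this BRS has quality $O(n^{-1/2}\log^2n)$.

*Proof.* Let $A$ permute the $m+1$ generators of $\mathcal Z_2$ cyclically and fix each $f_j$. These vectors form a basis, so $A$ is well defined and $A^{m+1}=I$. Let $\mathcal W$ be the centered segment given by one generator of $\mathcal Z_2$. Then the Minkowski sum of $\mathcal W,A\mathcal W,\dots,A^m\mathcal W$ is $\mathcal Z_2$. The states reachable from $x_0$ in exactly $m+1$ steps form the set $x_0+\mathcal Z_2$. Hence the BRS is $\mathcal Z_1\ominus\mathcal Z_2$, and the last claim follows from Corollary 2 i). ∎

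## VII. Conclusion & Future Work

We determined, up to a factor $O(n^\delta)$, the volume that compact under-approximations of a Minkowski difference can guarantee. In the worst case, neither enrichment nor semidefinite constraints of size at most $2^{n^{\delta/3}}$ improve on a parallelotope or a scaled minuend by more than this factor. Splitting into $J$ pieces contributes only the further factor $J^{1/n}$. The result holds already for a zonotope with linearly many generators and a box.

The bounds concern high dimension and small margins. They do not conflict with the good low-dimensional performance reported in [1]. Two questions remain. The first is to find the correct logarithmic factors in Corollary 2 i). The second is to find the best quality at a constant margin, where our bound gives no information.

## References

[1] L. Yang, H. Zhang, J.-B. Jeannin, and N. Ozay, "Efficient backward reachability using the Minkowski difference of constrained zonotopes," *IEEE Trans. Comput.-Aided Design Integr. Circuits Syst.*, vol. 41, 2022. arXiv:2207.04272.

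[2] M. Althoff, "On computing the Minkowski difference of zonotopes," arXiv:1512.02794, 2015.

[3] V. Raghuraman and J. P. Koeln, "Set operations and order reductions for constrained zonotopes," *Automatica*, vol. 139, 2022.

[4] L. Yang and N. Ozay, "Scalable zonotopic under-approximation of backward reachable sets for uncertain linear systems," *IEEE Control Syst. Lett.*, vol. 6, 2022.

[5] J. K. Scott, D. M. Raimondo, G. R. Marseglia, and R. D. Braatz, "Constrained zonotopes: A new tool for set-based estimation and fault detection," *Automatica*, vol. 69, 2016.

[6] A. P. Vinod, A. Weiss, and S. Di Cairano, "Projection-free computation of robust controllable sets with constrained zonotopes," arXiv:2403.13730, 2024.

[7] S. Kousik, A. Dai, and G. X. Gao, "Ellipsotopes: Uniting ellipsoids and zonotopes for reachability analysis and fault detection," *IEEE Trans. Autom. Control*, vol. 68, 2023.

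[8] T. J. Bird, H. C. Pangborn, N. Jain, and J. P. Koeln, "Hybrid zonotopes: A new set representation for reachability analysis of mixed logical dynamical systems," *Automatica*, vol. 154, 2023.

[9] M. Yannakakis, "Expressing combinatorial optimization problems by linear programs," *J. Comput. Syst. Sci.*, vol. 43, 1991.

[10] J. Gouveia, P. A. Parrilo, and R. R. Thomas, "Lifts of convex sets and cone factorizations," *Math. Oper. Res.*, vol. 38, 2013.

[11] S. Fiorini, S. Massar, S. Pokutta, H. R. Tiwary, and R. de Wolf, "Exponential lower bounds for polytopes in combinatorial optimization," *J. ACM*, vol. 62, 2015.

[12] J. R. Lee, P. Raghavendra, and D. Steurer, "Lower bounds on the size of semidefinite programming relaxations," in *Proc. STOC*, 2015.

[13] P. K. Kothari and A. D. Lin, "Exponential lower bounds on semidefinite programming relaxations for CSPs," arXiv:2612.02300, 2026.

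[14] "Exponential lower bounds for linear and semidefinite formulations and their approximations via bounded independence," arXiv:2612.35578, 2026.

[15] I. Bárány and Z. Füredi, "Computing the volume is difficult," *Discrete Comput. Geom.*, vol. 2, 1987.

[16] F. Eisenbrand, T. Rothvoss, M. Russo, and R. Skorupinski, "Optimal zonotope containment via adaptive Gaussian sampling," arXiv:2605.04183, 2026.

[17] A. E. Litvak, M. Rudelson, and N. Tomczak-Jaegermann, "On approximation by projections of polytopes with few facets," *Israel J. Math.*, vol. 203, 2014.

[18] R. Schneider, *Convex Bodies: The Brunn–Minkowski Theory*, 2nd ed. Cambridge Univ. Press, 2014.

[19] K. Ball, "Volume ratios and a reverse isoperimetric inequality," *J. London Math. Soc.*, vol. 44, 1991.

[20] R. O'Donnell, *Analysis of Boolean Functions*. Cambridge Univ. Press, 2014.

[21] J. Feldman, M. J. Wainwright, and D. R. Karger, "Using linear programming to decode binary linear codes," *IEEE Trans. Inf. Theory*, vol. 51, 2005.

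[22] J. Briët, D. Dadush, and S. Pokutta, "On the existence of 0/1 polytopes with high semidefinite extension complexity," *Math. Program.*, vol. 153, 2015.

[23] B. Barak, S. Hopkins, J. Kelner, P. K. Kothari, A. Moitra, and A. Potechin, "A nearly tight sum-of-squares lower bound for the planted clique problem," *SIAM J. Comput.*, vol. 48, 2019.
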